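# Causal reversal and instability in perfectly adapted dynamical systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a perfectly adapted dynamical system, conditional independences at equilibrium can orient an edge against the mechanism behind it. We ask when this can happen in a system that is stable whatever its time constants. We prove that the equilibrium causal ordering of such a system arises from the natural labelling by disjoint swaps of variables that regulate each other. If a reversal cannot be attributed to such a swap, the system can be destabilized by a change of time constants that leaves the equilibrium unchanged. The result follows from an inequality for $D$-semistable matrices, which bounds the square root of the determinant by the hafnian of the square roots of the $2\times2$ principal minors. This extends Cain's inequality from dimension three to all dimensions, and determines which zero patterns allow a nonsingular $D$-semistable matrix. It also yields a test that uses only equilibrium responses and allows for hidden variables. We apply the results to a protein signalling pathway.

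## 1 Introduction

Causal discovery is often applied to measurements of systems that have settled. Equilibration can change the apparent causal structure of a system [10, 15]. Blom and Mooij [5] showed that this is common under perfect adaptation. In their model of the RAS-RAF-MEK-ERK pathway, RAF activates MEK, but the equilibrium independences point from MEK to RAF. They propose this as a possible explanation of reversed edges found in protein data.

Their analysis presupposes that the system equilibrates. Multiplying each differential equation by a positive rate changes neither the equilibrium nor any of their graphs, but it may decide whether the equilibrium is reached. This raises a question: *which causal reversals are possible when equilibration does not depend on the rates?*

We show that only local reversals are. Call a variable an *integrator* if it does not appear in its own equilibrium equation. With suitable rates, a single integrator can reverse an arbitrarily long cascade. If the system is stable for all rates, then $k$ integrators separate at most $2k$ variables from their own equations. Each of these variables belongs to a mutually regulating pair that contains an integrator. A reversal anywhere else implies that the system can be destabilized, and the graph tells us which rates to change.

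The main tool is a determinant inequality (Theorem 1). From it we derive a graphical criterion (Theorem 2), its consequences for causal ordering (Theorem 3), and a criterion in terms of experimental data (Theorem 4).

## 2 Background

We recall causal ordering in Section 2.1, define our notion of stability in Section 2.2, and discuss earlier work in Section 2.3.

### 2.1 Causal ordering

Let $V=\{1,\dots,n\}$. We consider systems

$$\dot X_i=\kappa_i\,p_i(X)\,h_i(X),\qquad i\in V,$$

with *rates* $\kappa_i>0$ and continuously differentiable functions $p_i>0$ and $h_i$. Inputs and exogenous variables are held at arbitrary fixed values. Static equations, if any, are assumed to have been eliminated by substitution.

The *natural labelling* gives the name $f_i$ to the equilibrium equation $h_i(X)=0$. The *equilibrium bipartite graph* $\mathcal B$ has an edge $v_i-f_j$ whenever $X_i$ appears in $h_j$. For $i\ne j$ we then say that $i$ *regulates* $j$. Two variables that regulate each other form a *reciprocal pair*. A variable $i$ is *self-regulating* if $v_i-f_i$ is an edge, and an *integrator* otherwise.

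Given a perfect matching of $\mathcal B$, the causal ordering algorithm [21] partitions the variables and equations into *clusters*. We use two facts from [3]:

- The clusters do not depend on the matching, and every perfect matching joins each equation to a variable in its own cluster.
- The clusters can be ordered so that each equation contains only variables from its own cluster and earlier ones.

On the endogenous variables, the *Markov ordering graph* has an edge $v_i\to v_j$ if $v_i$ lies outside the cluster of $v_j$ and appears in one of that cluster's equations. Under unique solvability and independence of the exogenous variables, its $d$-separations imply conditional independences at equilibrium [3].

We call $j$ *displaced* if $v_j$ and $f_j$ lie in different clusters. A regulation of $j$ by $i$ is *reversed* if the Markov ordering graph has a directed path from $v_j$ to $v_i$.

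### 2.2 Rates and stability

Let $x^*$ be an equilibrium, and put

$$a_{ij}=-p_i(x^*)\frac{\partial h_i}{\partial x_j}(x^*),\qquad K=\operatorname{diag}(\kappa).$$

The Jacobian at $x^*$ is $-KA$. We call $x^*$ *regular* if $\det A\neq0$, in which case $\mathcal B$ has a perfect matching.

A real matrix $A$ is *$D$-semistable* if, for every positive diagonal $K$, all eigenvalues of $KA$ have nonnegative real part. It is *$D$-stable* if the real parts are always positive. We call $x^*$ *unconditionally stable* if $A$ is $D$-semistable.

This is the weakest linear form of stability for all rates. If it fails, $x^*$ is unstable for a nonempty open set of rates. It therefore holds whenever $x^*$ is Lyapunov stable for almost all $\kappa$.

### 2.3 Related work

If all variables are self-regulating, none is displaced [4]. Desai, Parimi and Singh [12] recently analysed stability and process noise in the examples of [5], and located a Hopf point in the bathtub model. Their stability conditions are checked on the Jacobian of each model. We give an obstruction that applies to every model with a given graph.

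For a single negative feedback loop, instability at high gain is classical and is quantified by the secant condition [22]. Kholodenko [16] predicted oscillations of this kind in kinase cascades. Quirk and Ruppert [20] showed that stability of *all* matrices with a given sign pattern excludes cycles of length three or more. Stability for all rates is much weaker and allows cycles of any length. Blokhuis, Stadler and Vassena [2] deduce periodic orbits in reaction networks from a change of stability under diagonal scaling, and we borrow their argument for Proposition 2.

For a survey of $D$-stability, see [17]. The standard necessary condition is that all principal minors are nonnegative, with a positive one of each order. The bathtub and protein models of [5] both satisfy it. Cain [7] characterized $D$-stability for $n=3$, and a procedure for $n=4$ is given in [14]. Kushel [18] obtains determinant bounds under the additional assumption that the spectra remain in a sector. Exchange properties related to Theorem 1 are known for polynomials with the stronger half-plane property [6]. Zero patterns that allow *some* stable matrix are studied in [1, 19]. To our knowledge, Theorem 1 in general dimension and the pattern characterization in Theorem 2 are new.

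## 3 Examples

The following examples show why the dependence on rates matters and what a general result can say. The first two models are taken from [5].

### 3.1 Filling bathtub

The inflow is $X_I=U_I$, and the depth, pressure and outflow satisfy

$$\dot X_D=U_1(X_I-X_O),\quad \dot X_P=U_2(gU_3X_D-X_P),\quad \dot X_O=U_4(U_5I_KX_P-X_O).$$

Here the rates are the exogenous variables $U_1,U_2,U_4$. The clusters $\{v_O,f_D\}$, $\{v_P,f_O\}$ and $\{v_D,f_P\}$ differ from the natural labelling by a 3-cycle. By the Routh–Hurwitz criterion (see also [12]), the equilibrium is asymptotically stable exactly when

$$U_2+U_4>U_1\,gU_3U_5I_K=U_1X_I/X_D,$$

where $X_D$ is the equilibrium depth.

Observing only the bathtubs that settle is thus a form of selection, and it can destroy the Markov property. Let $I_K$ be constant, and let the exogenous variables be independent with positive densities on $(0,\infty)$. The Markov ordering graph implies $X_I\perp\!\!\!\perp X_D\mid X_P$. Up to normalization, selection multiplies the joint density of these variables by $\psi(x_I/x_D)$, where $\psi(y)=\mathbb P(U_2+U_4>yU_1)$.

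If the independence survived, this factor would split into a function of $x_I$ times a function of $x_D$. By continuity, $\psi(xy)\psi(1)=\psi(x)\psi(y)$ for all $x,y>0$. Letting $x\to0$ would make $\psi$ constant, whereas it decreases from 1 to 0. So the independence fails among the bathtubs that settle.

### 3.2 Viral infection

For target cells, infected cells and immune response, we have $p=(1,X_I,X_E)$ and

$$h_T=I_\sigma-d_TX_T-\beta X_TX_I,\quad h_I=\beta X_T-d_I-kX_E,\quad h_E=aX_I-d_E.$$

The clusters $\{v_T,f_T\}$, $\{v_I,f_E\}$ and $\{v_E,f_I\}$ differ from the natural labelling by one swap. At a positive equilibrium, and for any rates, the characteristic polynomial has the form $z^3+\alpha z^2+(b+c)z+\alpha c$ with $\alpha,b,c>0$. Since $\alpha(b+c)>\alpha c$, the equilibrium is always asymptotically stable.

### 3.3 A local controller

Let $p_i=1$ and

$$h_1=U_1-X_2,\qquad h_2=U_2+X_1-X_2+X_3,\qquad h_3=U_3-\gamma X_1-X_3,$$

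with $\gamma\notin\{0,1\}$. The clusters are $\{v_2,f_1\}$ and $\{v_1,v_3,f_2,f_3\}$. The Markov ordering graph contains $v_2\to v_3$, so the one-way regulation of 2 by 3 is reversed. The characteristic polynomial is

$$z^3+(\kappa_2+\kappa_3)z^2+\kappa_2(\kappa_1+\kappa_3)z+(1-\gamma)\kappa_1\kappa_2\kappa_3.$$

For $0<\gamma<1$ the equilibrium is asymptotically stable for all rates. Reversal is therefore compatible with unconditional stability. Here the regulated variable forms a reciprocal pair with an integrator, and we show next that this is necessary.

## 4 Identification of instability

We state the determinant inequality in Section 4.1 and apply it to causal ordering in Section 4.2. Section 4.3 describes destabilizing experiments, and Section 4.4 treats equilibrium data.

### 4.1 A determinant inequality

Write $A_S$ for the principal submatrix on $S\subseteq V$. Let $\mathcal P(V)$ be the set of partitions of $V$ into pairs if $n$ is even, and into pairs and one singleton if $n$ is odd.

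**Theorem 1.** *Let $A$ be $D$-semistable. Its principal minors are nonnegative, and the numbers $r(S)=\sqrt{\det A_S}$, with $r(\emptyset)=1$, satisfy*

$$r(S)\le\sum_{j\in S\setminus\{i\}}r(\{i,j\})\,r(S\setminus\{i,j\})\qquad\text{for $|S|$ even and $i\in S$},\tag{1}$$

$$r(S)\le\sum_{j\in S}r(\{j\})\,r(S\setminus\{j\})\qquad\text{for $|S|$ odd}.\tag{2}$$

*Consequently,*

$$\sqrt{\det A}\;\le\sum_{\Pi\in\mathcal P(V)}\ \prod_{P\in\Pi}\sqrt{\det A_P}.\tag{3}$$

*Proof.* See Appendix A. ∎

For even $n$, the right-hand side of (3) is a hafnian. For $n=3$, (3) is the inequality in Cain's criterion [7].

Inequality (1) is sharp in every even dimension. A skew-symmetric matrix is $D$-semistable, and for such a matrix (1) is the triangle inequality applied to the expansion of the Pfaffian along row $i$. Equality is obtained by choosing the signs in row and column $i$.

### 4.2 Identification of instability via causal ordering

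A *pairing* of $\mathcal B$ is an involution $\sigma$ of $V$ such that $v_{\sigma(i)}-f_i$ is an edge for every $i$. It fixes only self-regulating variables and swaps only reciprocal pairs. A pairing exists exactly when the integrators can be covered by disjoint reciprocal pairs. This is a matching problem and can be decided in polynomial time.

**Theorem 2.**

1. *If a system has a regular, unconditionally stable equilibrium, then $\mathcal B$ has a pairing.*
2. *If $\mathcal B$ has a pairing, then some linear system using only edges of $\mathcal B$ has such an equilibrium. If moreover every integrator is joined to a self-regulating variable by a chain of reciprocal pairs, this system can be chosen asymptotically stable for almost all rates.*

*Proof.* Since $\det A>0$, inequality (3) gives a partition $\Pi$ with $\det A_P>0$ for all $P\in\Pi$. A singleton $\{j\}\in\Pi$ has $a_{jj}\ne0$, and we let $\sigma$ fix $j$. A pair $\{i,j\}\in\Pi$ has $a_{ii}a_{jj}\ne0$ or $a_{ij}a_{ji}\ne0$. In the first case we let $\sigma$ fix both variables, and otherwise we let it swap them. This proves the first statement. The second is proved in Appendix B. ∎

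In matrix terms, a space of matrices defined by prescribed zeros contains a nonsingular $D$-semistable matrix if and only if the vertices of its digraph can be covered by disjoint loops and 2-cycles.

**Theorem 3.** *Suppose that a system with $k$ integrators has a regular, unconditionally stable equilibrium.*

1. *At most $2k$ variables are displaced, and each belongs to a reciprocal pair that contains an integrator.*
2. *If $j$ is not displaced, every regulator of $j$ lies in the cluster of $v_j$ or is a parent of $v_j$ in the Markov ordering graph. In particular, no regulation of $j$ is reversed.*
3. *If $\{v_i,f_j\}$ is a cluster and $i\ne j$, then $\{i,j\}$ is a reciprocal pair and $f_i$ lies in the cluster of $v_j$.*

*Proof.* Take a pairing $\sigma$ with as few swaps as possible. Every swapped pair contains an integrator, because two self-regulating variables could both be fixed instead. The edges $v_{\sigma(j)}-f_j$ form a perfect matching, so $v_{\sigma(j)}$ and $f_j$ share a cluster. Every displaced variable is therefore moved by $\sigma$, which proves the first statement.

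If $j$ is not displaced and $i$ regulates $j$, then $v_i$ appears in an equation of the cluster of $v_j$. So $v_i$ lies in that cluster or is a parent of $v_j$. Edges of the Markov ordering graph lead to strictly later clusters, so there is no directed path from $v_j$ to $v_i$.

Finally, a cluster $\{v_i,f_j\}$ forces $\sigma(j)=i$, and hence $\sigma(i)=j$. This gives the third statement. ∎

The case $k=0$ is the result of [4] mentioned above. When each cluster contains one variable, we obtain an exact comparison with ordinary stability.

**Corollary 1.** *For every permutation $\pi$ of $V$, some linear system with clusters $\{v_{\pi(i)},f_i\}$, $i\in V$, is asymptotically stable for a nonempty open set of rates. A system with these clusters and a regular, unconditionally stable equilibrium exists if and only if $\pi$ is an involution.*

*Proof.* Necessity follows from the third statement of Theorem 3. For the constructions, treat each cycle of $\pi$ separately. For a fixed point, take $h=U-X$. For a cycle of length $\ell\ge2$, suitably numbered, take

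$$h_1=U_1-X_\ell,\qquad h_i=U_i+X_{i-1}-X_i\quad(2\le i\le\ell).$$

The clusters are $\{v_\ell,f_1\}$ and $\{v_{i-1},f_i\}$. The characteristic polynomial is $z\prod_{i\ge2}(z+\kappa_i)+\prod_i\kappa_i$. For small $\kappa_1$, one root is $-\kappa_1+O(\kappa_1^2)$ and the others are close to $-\kappa_2,\dots,-\kappa_\ell$. For $\ell=2$, both roots have negative real part for all rates. ∎

### 4.3 Destabilizing experiments and oscillations

When a variable is displaced away from any local integrator, the destabilizing change of rates can be read from the graph.

**Proposition 1.** *Suppose that a displaced variable belongs to no reciprocal pair containing an integrator. Then there are disjoint sets $Q,N\subseteq V$ with $|N|<|Q|$, depending only on $\mathcal B$, with the following property. For any regular equilibrium and any rates, put $M=KA$ and*

$$C=2\Big(\sum_i|m_{ii}|\Big)^2+\sum_{i\ne j}|m_{ij}m_{ji}|.$$

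*Multiplying the rates in $Q$ by $t\ge1$ and those in $N$ by $1/t$ produces a Jacobian eigenvalue with positive real part whenever*

$$t^{|Q|-|N|}\,|\det M|>(C/n)^{n/2}.$$

*Proof.* See Appendix C. ∎

The determinant of the Jacobian stays nonzero when the rates change, so stability can only be lost through imaginary eigenvalues. As in [2], this leads to oscillations.

**Proposition 2.** *Let $p_i$ and $h_i$ be real analytic. Suppose that $x^*$ is not unconditionally stable, but that for some rates all Jacobian eigenvalues have negative real part. Then every neighbourhood of $x^*$ contains a nonconstant periodic orbit for some choice of rates.*

*Proof.* We use the Hopf bifurcation theorem for multiple eigenvalues [8, 13] in the following form. Consider an analytic one-parameter family of vector fields with a common equilibrium at which the Jacobian is invertible. Suppose that the Jacobian has imaginary eigenvalues at an isolated parameter value, and that the number of eigenvalues with positive real part differs on its two sides. Then nonconstant periodic orbits bifurcate from the equilibrium at that value.

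Join the stable rates by a segment to rates with an eigenvalue of positive real part. Along the segment, the product $\prod_{a<b}(\lambda_a+\lambda_b)$ over the Jacobian eigenvalues is a polynomial in the parameter, and it is nonzero at the stable end. Imaginary eigenvalues are nonzero and come in conjugate pairs, so they occur at finitely many points only. After shortening the segment slightly, its unstable end is not such a point. The number of eigenvalues with positive real part must then change across one of these points, and the theorem applies. ∎

### 4.4 Identification of instability from data

Let $O\subseteq V$ be a set of observed variables. Suppose that for each $j\in O$ we can vary a parameter $\theta_j$ that enters $h_j$ in a continuously differentiable way and enters no other equation. This is a soft intervention on $f_j$. At a regular equilibrium, define the *response matrix* by $R_{ij}=\partial x_i^*/\partial\theta_j$ for $i,j\in O$.

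**Theorem 4.** *If the equilibrium is unconditionally stable, then*

$$\sqrt{|\det R|}\;\le\sum_{\Pi\in\mathcal P(O)}\ \prod_{P\in\Pi}\sqrt{|\det R_P|}.\tag{4}$$

*In particular, if $R$ is nonsingular, some involution $\tau$ of $O$ satisfies $R_{i\tau(i)}\ne0$ for all $i\in O$.*

*Proof.* The implicit function theorem gives $R=(A^{-1})_O\operatorname{diag}(b)$, where $b_j=p_j\,\partial h_j/\partial\theta_j$. By Lemma 1 in Appendix A, $(A^{-1})_O$ is $D$-semistable. Apply (3) to this matrix and multiply both sides by $\prod_j|b_j|^{1/2}$. The last statement follows as in the proof of Theorem 2. ∎

The test requires no graph and allows any number of unobserved variables. Both sides of (4) scale in the same way with the rows and columns of $R$, so neither the measurement units nor the intervention strengths need to be known. It also applies when adaptation is imperfect.

## 5 Causal reversal in protein signalling

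In the model of [5], active RAS, RAF, MEK and ERK, indexed by $s,r,m,e$, regulate one another in a cycle. Under saturation, ERK is the only integrator. The clusters are

$$\{v_m,f_e\},\quad\{v_r,f_m\},\quad\{v_s,f_r\},\quad\{v_e,f_s\}.$$

There are no reciprocal pairs, so no regular equilibrium is unconditionally stable. In Proposition 1 we can take $Q=\{e\}$ and $N=\emptyset$. The experiment is to speed up the activation and deactivation of ERK by the same factor $t$. For the simulation parameters in [5, Appendix B], the saturated model has, after rounding, the characteristic polynomial

$$z(z+0.848)(z+0.317)(z+0.495)+0.00900\,t.$$

Stability is lost at $t\approx6.8$, while all equilibrium concentrations stay the same.

For this single loop, the classical analysis would suffice. Theorem 3 shows that the conclusion does not depend on the assumed form of the feedback. Consider *any* system with a regular equilibrium, and with any number of additional variables and loops, in which RAF regulates MEK and $v_m$ is an ancestor of $v_r$ in the Markov ordering graph. Then MEK belongs to a reciprocal pair containing an integrator, or the equilibrium can be destabilized by changing rates alone.

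Equilibrium experiments can establish the second alternative. Vary the activities of RAS, RAF and MEK, which are parameters of $f_r$, $f_m$ and $f_e$ respectively. With rows and columns ordered as $(r,m,e)$, the model predicts

$$R=\begin{pmatrix}0&*&*\\0&0&*\\ *&*&*\end{pmatrix},$$

where $*$ denotes a nonzero entry. The left-hand side of (4) is $|R_{rm}R_{me}R_{er}|^{1/2}>0$, and the right-hand side is zero. Every system whose responses are sufficiently close to these can therefore be destabilized, whatever its hidden mechanisms. We have not tested this prediction on real data.

## 6 Discussion and conclusion

Stability for some rates is compatible with any permutation between the natural labelling and the causal ordering. Stability for all rates requires that the ordering can be obtained by swaps within reciprocal pairs. An explanation of a reversed edge by distant integral feedback therefore predicts that the system can be destabilized without moving its equilibrium. If the rates vary widely in a population, the resulting selection can also alter the conditional independences, as it does for the bathtub.

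Our results do not rule out such explanations, since a real system may keep its rates in the stable range. They are local and concern regular equilibria, so conservation laws must be eliminated first. A pairing is also not sufficient for the stability of a given model, and the converse in Theorem 2 may set some couplings to zero. We leave open which graphs allow unconditional stability when every coupling is required to be nonzero.

## Appendix A. Proof of Theorem 1

The first lemma is standard, and the second is part of the Hermite–Biehler theorem. The interlacing claim in the third is also known [9, 11]. We include their proofs.

**Lemma 1.** *If $A$ is $D$-semistable, then so are its principal submatrices and, if it exists, its inverse. All principal minors of $A$ are nonnegative.*

*Proof.* Let the rates outside $S$ tend to zero. The limit of $KA$ is block triangular with diagonal blocks $K_SA_S$ and $0$. By continuity of eigenvalues, $A_S$ is $D$-semistable. Its determinant is a product of nonnegative real eigenvalues and conjugate pairs, and so is nonnegative. Finally, $KA^{-1}$ is the inverse of $AK^{-1}$, which is similar to $K^{-1}A$. ∎

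**Lemma 2.** *Let $M$ be a real matrix whose eigenvalues have nonnegative real part, and write $q(z)=\det(I+zM)=\sum_ke_kz^k$. Then all zeros of $E(x)=\sum_k(-1)^ke_{2k}x^k$ are real and positive.*

*Proof.* We have $2E(-z^2)=q(z)+q(-z)$. Let $\operatorname{Re}z>0$. Every eigenvalue $\lambda$ satisfies $1+z\lambda\ne0$ and

$$|1+z\lambda|^2-|1-z\bar\lambda|^2=4\operatorname{Re}z\,\operatorname{Re}\lambda\ge0.$$

The spectrum is closed under conjugation. If some eigenvalue has positive real part, it follows that $|q(z)|>|q(-z)|$. Otherwise the spectrum is closed under negation, and $q(-z)=q(z)\ne0$. In both cases $E(-z^2)\ne0$. Every complex number outside $[0,\infty)$ has the form $-z^2$ with $\operatorname{Re}z>0$, and $E(0)=1$. ∎

**Lemma 3.** *Let $F,G$ be real polynomials and $d\ge1$. Suppose that for every $t>0$,*

$$F(x)+tG(x)=\sum_{k=0}^d(-1)^kc_k(t)x^k$$

*has degree $d$, constant term 1, and only real positive zeros. Then*

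$$c_d(t)\le c_1(t)\,c_{d-1}(s)\qquad\text{for all }s,t>0.$$

*Proof.* The ordered zeros $\rho_1(t)\le\dots\le\rho_d(t)$ are continuous in $t$. We claim that $\rho_k(s)\le\rho_{k+1}(t)$ for all $s,t>0$ and $k<d$.

Suppose that $\rho_{k+1}(t)<\rho_k(s)$. Then $G\not\equiv0$. Take any $y$ strictly between these two numbers with $G(y)\ne0$. As the parameter moves from $t$ to $s$, both $\rho_k$ and $\rho_{k+1}$ pass through $y$. They do so at the same parameter value, since $F(y)+\tau G(y)=0$ has only one solution $\tau$. Thus $y$ is a multiple zero of $F+\tau G$, which gives $F'(y)G(y)=F(y)G'(y)$.

This holds for infinitely many $y$, so $F$ is a constant multiple of $G$. But $F(0)=1$ and $G(0)=0$. The contradiction proves the claim.

The coefficient $c_k(t)$ is the $k$th elementary symmetric function of the positive numbers $1/\rho_j(t)$. Hence

$$c_1(t)\,c_{d-1}(s)\ge\frac1{\rho_1(t)}\prod_{k=1}^{d-1}\frac1{\rho_k(s)}\ge\prod_{k=1}^{d}\frac1{\rho_k(t)}=c_d(t).\qquad∎$$

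*Proof of Theorem 1.* By Lemma 1, the minors $\mu(S)=\det A_S$ are nonnegative, and it suffices to prove (1) and (2) for $S=V$. We may assume that $\mu(V)>0$. For nonnegative $\alpha_j,\beta_j$, we will use

$$\inf_{\kappa>0}\Big(\sum_j\kappa_j\alpha_j\Big)\Big(\sum_j\frac{\beta_j}{\kappa_j}\Big)\le\Big(\sum_j\sqrt{\alpha_j\beta_j}\Big)^2.\tag{5}$$

To see this, take $\kappa_j=\sqrt{(\beta_j+\varepsilon)/(\alpha_j+\varepsilon)}$ and let $\varepsilon\to0$.

Let $n=2d$. Fix $i$ and the rates $\kappa_j$ for $j\ne i$, and put $\kappa_i=t$. Writing $\kappa^S=\prod_{j\in S}\kappa_j$, the coefficients of $\det(I+zKA)$ are

$$e_k(t)=\sum_{|S|=k}\kappa^S\mu(S).$$

They are affine in $t$, and $e_n(t)>0$. By Lemma 2, we can apply Lemma 3 with $c_k=e_{2k}$. This gives

$$\frac{e_n(t)}t\le\frac{e_2(t)}t\,e_{n-2}(s)\qquad\text{for all }s,t>0.$$

The left-hand side equals $\kappa^{V\setminus\{i\}}\mu(V)$. As $t\to\infty$, only the pairs containing $i$ contribute to $e_2(t)/t$. As $s\to0$, only the sets avoiding $i$ contribute to $e_{n-2}(s)$, and these are the sets $V\setminus\{i,j\}$. Taking both limits and dividing by $\kappa^{V\setminus\{i\}}$, we obtain

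$$\mu(V)\le\Big(\sum_{j\ne i}\kappa_j\,\mu(\{i,j\})\Big)\Big(\sum_{j\ne i}\frac{\mu(V\setminus\{i,j\})}{\kappa_j}\Big).$$

The remaining rates are arbitrary, so (5) yields (1).

Let $n$ be odd. Then $KA$ has a real eigenvalue $\lambda$, which is positive. All other eigenvalues and their reciprocals have nonnegative real part. Therefore $\operatorname{tr}(KA)\ge\lambda$ and $\operatorname{tr}((KA)^{-1})\ge1/\lambda$. Multiplying these inequalities gives

$$\mu(V)\le\Big(\sum_j\kappa_j\,\mu(\{j\})\Big)\Big(\sum_j\frac{\mu(V\setminus\{j\})}{\kappa_j}\Big),$$

and (5) yields (2).

For even $n$, (3) follows from (1) by induction, sorting the partitions by the partner of $i$. For odd $n$, it follows from (2) and the even case, sorting them by their singleton. ∎

## Appendix B. Proof of the second statement of Theorem 2

Let $\sigma$ be a pairing. In the undirected graph of reciprocal pairs, extend the pairs swapped by $\sigma$ to a forest $T$ that spans each connected component. Put $a_{ij}=1$ and $a_{ji}=-1$ for $\{i,j\}\in T$ with $i<j$. Put $a_{ii}=1$ for self-regulating $i$, and set all other entries to zero. Consider the system $\dot X=K(U-AX)$.

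Since $T$ is a forest, only involutions contribute to $\det A$. Each contributes 0 or 1, and $\sigma$ contributes 1, so $A$ is nonsingular. If $KA\xi=\lambda\xi$ with $\xi\ne0$, then

$$\operatorname{Re}\lambda\cdot\xi^*K^{-1}\xi=\operatorname{Re}(\xi^*A\xi)=\sum_ia_{ii}|\xi_i|^2\ge0.$$

Thus $A$ is $D$-semistable.

Now suppose that every component of $T$ contains a self-regulating variable, and that $\operatorname{Re}\lambda=0$. Then $\xi$ vanishes on all self-regulating variables. Hence some vertex $u$ has $\xi_u=0$ and a neighbour in $T$ at which $\xi$ is nonzero. Row $u$ of the eigenvalue equation shows that $u$ has at least two such neighbours. Let $W$ and $W'$ be the components of $T-u$ that contain two of them. Restricting $\xi$ shows that $\lambda\ne0$ is an eigenvalue of both $K_WA_W$ and $K_{W'}A_{W'}$.

Multiplying all rates in $W$ by $c>0$ scales the first spectrum by $c$ and leaves the second unchanged. The two spectra can therefore share a nonzero value for only finitely many $c$. By Fubini's theorem, they do so only for a null set of rates. There are finitely many choices of $W$ and $W'$, so the system is asymptotically stable for almost all rates. ∎

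## Appendix C. Proof of Proposition 1

Let $j$ be the displaced variable in the statement. Let $\Gamma(i)$ consist of the reciprocal partners of $i$, together with $i$ itself if it is self-regulating. This relation is symmetric. We first show that no permutation $\pi$ satisfies $\pi(i)\in\Gamma(i)$ for all $i$.

Suppose that one does. It defines a perfect matching of $\mathcal B$, so $\pi(j)\ne j$. By hypothesis, $j$ and its reciprocal partner $\pi(j)$ are both self-regulating. On the cycle of $\pi$ through $j$, fix $j$, and also fix $\pi(j)$ if the cycle has even length. The remaining members of the cycle can be swapped in consecutive reciprocal pairs. Keeping the other cycles of $\pi$, we obtain a perfect matching that contains $v_j-f_j$. This contradicts the displacement of $j$.

By Hall's theorem, some $W\subseteq V$ has $|\Gamma(W)|<|W|$. Put $Q=W\setminus\Gamma(W)$ and $N=\Gamma(W)\setminus W$, so that $|N|<|Q|$. By symmetry, $\Gamma(Q)$ does not meet $W$, and hence $\Gamma(Q)\subseteq N$. Thus $Q$ consists of integrators whose reciprocal partners all lie in $N$.

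Let $M_t$ be the matrix $M$ after the change of rates. For $t\ge1$, no diagonal entry and no product $m_{ab}m_{ba}$ increases in absolute value. Suppose that all eigenvalues $\lambda_a$ of $M_t$ have nonnegative real part. Then

$$\sum_a|\lambda_a|^2=2\sum_a(\operatorname{Re}\lambda_a)^2-\operatorname{tr}(M_t^2)\le2(\operatorname{tr}M_t)^2-\operatorname{tr}(M_t^2)\le C.$$

The inequality of arithmetic and geometric means gives

$$t^{|Q|-|N|}|\det M|=|\det M_t|\le(C/n)^{n/2}.$$

Whenever this bound is exceeded, the Jacobian $-M_t$ has an eigenvalue with positive real part. ∎
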